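# How Large Must a Training Registration Be? Reusable Conflict Scorers Without a Shared Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified class registration trains one conflict scorer on past registrations and calibrates only a threshold on each new one. The certificate uses ranks, so it is unaffected by the temperature of the scores. We ask whether training can be equally indifferent. Suppose that every registration follows a logistic model with a shared direction but its own temperature, intercept, and feature distribution. One scorer is then optimal for all registrations, and one positive–negative pair per registration is statistically enough to learn it. We show that the standard pairwise logistic loss can nevertheless learn almost exactly the opposite ranking, and we determine what efficient training requires. A polynomial-time algorithm reaches regret $\delta$ with $O(\delta^{-2}\log(A/\delta))$ examples per registration, where $A$ bounds the inverse temperatures. This holds in every dimension and for all bounded feature distributions. Conversely, efficient statistical-query learners need $\Omega(\delta^{-2}/\log^4(1/\delta))$ examples per registration. If sparse noisy parity is hard, no polynomial-time learner improves the exponent 2.

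## 1 Introduction

When new classes join a frozen classifier, some old examples are captured by them. The CAPE framework of Anonymous (2027) ranks new-class predictions with a conflict scorer and keeps those above a threshold certified on old-class anchors. Its amortized version, CCPL, trains one scorer on many source registrations. It minimizes a logistic loss on pairs consisting of a correct prediction and an unsafe one from the same registration.

The two stages have different invariances. Shifting a registration's scores changes neither its certified decisions nor its pairwise loss. Rescaling them leaves the decisions unchanged but alters the loss. Easy and hard registrations may therefore agree on the best ranking and still pull training in different directions. This suggests a question: *if all registrations agree on the ranking but not on its temperature, how many examples must each contribute for that ranking to be learned?*

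The answer depends on computation (Table 1). Exhaustive search needs one pair per registration. Efficient learning needs about $\delta^{-2}$ examples, and polynomially many additional registrations cannot replace them.

| Temperatures | Learner | Examples per registration for regret $\delta$ |
|---|---|---|
| Shared | Pairwise logistic loss | One pair (classical) |
| Varying | Unlimited computation | One pair (classical) |
| Varying | Pairwise logistic loss | No number suffices (Proposition 1) |
| Varying | Best efficient learner | $\delta^{-2+o(1)}$ (Theorems 1–2) |

Table 1: **Registration size in four regimes.** The last row fixes $A$. Its lower bound is unconditional for statistical queries and conditional for general algorithms.

**Contributions.** **(1)** We give a polynomial-time learner whose required registration size is independent of the dimension and logarithmic in the largest inverse temperature. It compares whole labelings of a registration and never estimates a temperature (§5; Appendix B).

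**(2)** We prove nearly matching lower bounds, which also apply to learners that output nonlinear scorers (§6; Appendix C).

**(3)** We give a population on which a common optimal scorer has AUC near one, while every minimizer of the CCPL objective has AUC near zero (§4; Appendix A).

## 2 Related Work

**Learning from many small tasks.** Aliakbarpour et al. (2024) study the number of samples per task needed for distribution-free metalearning. For a shared linear score with task-specific monotone thresholds, they show that two suffice in the realizable case. These are sample-complexity results based on empirical risk minimization. Cai et al. (2026) obtain sharp rates for shared subspaces, including generalized linear models with Gaussian design. We allow noisy labels and arbitrary task-dependent designs, and we require polynomial time.

**Incidental parameters.** Our model is a panel logit with individual intercepts and scales. Conditional likelihood removes the intercepts (Chamberlain, 1980). The maximum score estimator also tolerates the scales, but optimizes a discontinuous objective (Manski, 1987). Part of our update is a discretized conditional score (Lindsay, 1982), computed by the recursion used in exact logistic regression (Hirji et al., 1987). We combine it with enumerative coding (Cover, 1973) to obtain a global guarantee.

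**Ranking and label noise.** Convex pairwise losses can be inconsistent even for acyclic preferences (Duchi et al., 2010), and Proposition 1 is an extreme instance. Isotron learns an unknown monotone link for one task, with sample size polynomial in its Lipschitz constant (Kalai & Sastry, 2009). Learning from single pairs is a Massart halfspace problem, for which optimal error is hard for statistical queries (Chen et al., 2020). Our lower bound persists when each task supplies almost $\delta^{-2}$ examples. We borrow the online-gradient argument of Chen et al. and the inverse-margin weights of Chandrasekaran et al. (2024). We know of no earlier polynomial-time guarantee for our model with a dimension-free number of examples per task.

## 3 Problem Setting

A registration $e$ is a pair of distributions on the unit ball of $\mathbb R^d$. The law $P_e$ describes correct new-class wins. The law $Q_e$ describes *intrusions*, which are old examples routed to a new class. A *population* is a distribution over registrations.

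**Shared ranking.** A population belongs to $\mathcal M(A)$ if there is a vector $w^\star$ with $\|w^\star\|\le1$ such that every registration satisfies

$$\frac{dP_e}{dQ_e}(x)=\exp\big(a_e\langle w^\star,x\rangle+b_e\big),\qquad 0\le a_e\le A. \tag{1}$$

We call the inverse temperature $a_e$ the *slope*. It may depend on $Q_e$ in any way. Under (1), a logistic scorer fitted separately to each registration is correctly specified, and the true scorers share a direction.

A learner receives independent source registrations. From each it sees $r$ independent draws from $P_e$ and $r$ from $Q_e$. We call $r$ the *registration size*. The learner outputs one scorer $q:\mathbb R^d\to\mathbb R$. We identify a vector $w$ with the scorer $\langle w,\cdot\rangle$.

**Utility.** Ties in scores are broken by independent uniform variables. Let $\mathrm{ROC}_{e,q}(u)$ be the $P_e$-mass of the highest-scoring region of $Q_e$-mass $u$, and let $\mathrm{AUC}_e(q)$ be its integral. By the Neyman–Pearson lemma, $w^\star$ maximizes this curve at every $u$ in every registration. Define

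$$\mathrm{Reg}(q)=\mathbb E_e\big[\mathrm{AUC}_e(w^\star)-\mathrm{AUC}_e(q)\big].$$

For certified utility, suppose that $n$ independent anchors each intrude with probability $\rho_e$. Let $U_e(q)$ be the probability that CAPE retains a correct win, and put

$$\mathrm{Reg}_{\rm cert}(q)=\mathbb E_e[U_e(w^\star)-U_e(q)].$$

Appendix A.1 shows that, at every certifiable risk level,

$$0\le \mathrm{Reg}_{\rm cert}(q)\le\kappa\,\mathrm{Reg}(q),\qquad \kappa=\sup_e n\rho_e. \tag{2}$$

The certificate is valid for any scorer trained independently of the anchors, so only utility is at stake below.

## 4 Are Pairs Enough?

Statistically they are. The mean AUC of $w$ is the average of the probabilities that $x^+-x^-$ lies in the open and the closed halfspace defined by $w$. By uniform convergence for halfspaces, maximizing its empirical version over $D$ registrations of size one gives expected regret $O(\sqrt{d/D})$.

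CCPL instead minimizes

$$\mathcal L(q)=\mathbb E_e\,\mathbb E_{x^+\sim P_e,\;x^-\sim Q_e}\log\big(1+e^{-(q(x^+)-q(x^-))}\big).$$

If all slopes equal $a$, this is a correctly specified conditional likelihood, minimized by $aw^\star$. With varying slopes it can fail completely.

**Proposition 1 (Reversal).** *For every $\gamma>0$ there is a population satisfying (1), for some finite $A$, on which $w^\star$ has mean AUC at least $1-\gamma$, while $\mathcal L$ attains its minimum and every minimizer has mean AUC at most $\gamma$. This holds for minimization over linear scorers and over all functions.*

Averaging over more pairs within each registration leaves $\mathcal L$ unchanged. Larger registrations help only if they are used differently.

## 5 Learning from Labelings

**Comparing labelings.** Fix examples $x_1,\dots,x_r$ with balanced random labels. Consider two labelings $y,y'\in\{0,1\}^r$ with equally many positives. Under (1), their likelihood ratio is

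$$\exp\Big(a_e\Big\langle w^\star,\sum_i(y_i-y_i')x_i\Big\rangle\Big).$$

The likelier labeling thus points toward $w^\star$, whatever the slope. We group the $2^r$ labelings into polynomially many *cells* on which the current scorer is nearly indifferent. We then compare the observed labeling with a random member of its cell.

**Progress or prediction.** If this comparison makes little progress, the true label distribution is nearly flat within cells. There are few cells, so the labels can then be predicted almost optimally without knowing $w^\star$. These predictions identify the pairs that the current scorer misorders. The statistical cost is the logarithm of the number of cells.

**Algorithm 1: Training a reusable scorer**

**Input:** an integer $A\ge1$, an even size $r\ge2$, and $D$ source registrations. Start at $w=0$ and perform the following steps for each registration.

1. Toss fair coins $y_1,\dots,y_r$. Let $x_i$ be an unused draw from $P_e$ if $y_i=1$, and from $Q_e$ otherwise.
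2. Round $Ar\langle w,x_i\rangle$ to a nearest integer $z_i$. Partition $\{0,1\}^r$ into cells by the value of $(\sum_i y_i,\sum_i z_iy_i)$. Draw $y'$ uniformly from the cell of the observed labeling.
3. Let $R$ be the law that chooses a nonempty cell uniformly and then a labeling uniformly within it. For $j\le r/2$, set
$$u_j=x_{2j-1}-x_{2j},\qquad s_j=y_{2j-1}-y_{2j},\qquad \hat\Delta_j=\mathbb E_R[s_j\mid y_1,\dots,y_{2j-2}].$$
4. Give pair $j$ the weight
$$c_j=\begin{cases}A\sqrt r,&|\langle w,u_j\rangle|\le 1/(Ar),\\ 1/|\langle w,u_j\rangle|,&|\langle w,u_j\rangle|>1/(Ar)\ \text{ and }\ \hat\Delta_j\langle w,u_j\rangle<0,\\ 0,&\text{otherwise.}\end{cases}$$
5. Replace $w$ by the projection of $w+G/(3Ar\sqrt D)$ onto the unit ball, where
$$G=\frac{A}{\sqrt r}\sum_{i=1}^r(y_i-y_i')x_i+\frac2r\sum_{j=1}^{r/2}c_js_ju_j. \tag{3}$$

**Output:** a uniformly chosen vector $\hat w$ among the $D$ iterates at which $G$ was computed.

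**Theorem 1 (Dimension-free registration size).** *On every population in $\mathcal M(A)$, Algorithm 1 uses $O(D(rd+Ar^4))$ arithmetic operations and satisfies*

$$\mathbb E\,\mathrm{Reg}(\hat w)\le 8\sqrt{\frac{\log(2Ar^3)}{r}}+\frac{6Ar}{\sqrt D}.$$

*In particular, for $\delta\le1/2$, expected regret $\delta$ is achieved with $r=O(\delta^{-2}\log(A/\delta))$ and $D=A^2r^3$.*

By (2), the same scorer has expected certified regret at most $\kappa\delta$ at every certifiable risk level.

## 6 Why Smaller Registrations Do Not Suffice

In this section, regret means either $\mathrm{Reg}$ or $\mathrm{Reg}_{\rm cert}$. For the latter, fix any anchor count, any certifiable risk level, and any common intrusion rate $\rho>0$. Constants may depend on these choices.

A learner *succeeds* if, given $d$ and $\delta$, it has expected regret at most $\delta$ on every population in $\mathcal M(1)$. Its running time includes reading the samples and evaluating the scorer.

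A *statistical query* (Kearns, 1998) specifies a $[-1,1]$-valued function of all $2r$ examples in a registration. It receives the population mean up to a given tolerance. Algorithm 1 can be run with polynomially many queries of inverse-polynomial tolerance (Appendix B.3).

For general algorithms we use the following hypothesis. Write $\chi_S(\xi)=\prod_{i\in S}\xi_i$.

**Sparse noisy parity hypothesis.** For every $\eta\in(0,1/2)$ and $C$, there is a $K$ such that no randomized $O(N^C)$-time algorithm solves the following problem for all large $N$, with error at most $1/3$. Given independent samples $(\xi,s)$ with $\xi$ uniform on $\{\pm1\}^N$, decide whether $s$ is an independent fair sign or equals $\chi_S(\xi)$ flipped with probability $\eta$, for some unknown set $S$ of size $K$.

Known algorithms take time $N^{\Omega(K)}$ (Valiant, 2015).

**Theorem 2 (The exponent 2 is optimal).**

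*(a) For every $C$ there is a $c>0$ such that no successful learner making at most $(d/\delta)^C$ statistical queries, each of tolerance at least $(d/\delta)^{-C}$, has*
$$r\le c\,\delta^{-2}/\log^4(1/\delta)$$
*for all $d$ and all sufficiently small $\delta$.*

*(b) Under the sparse noisy parity hypothesis, for every $c>0$, no successful learner running in time $\mathrm{poly}(d/\delta)$ has $r\le\delta^{-2+c}$ for all $d$ and all sufficiently small $\delta$.*

The proof turns each parity example into a registration supported on two points. Some of these registrations have negative slopes. Moment matching makes the resulting population indistinguishable from one with nonnegative slopes, and a good scorer for that population reveals the parity.

## 7 Limitations

The upper bound uses the logistic form of (1), and we do not obtain its rate for arbitrary monotone links. The running time and the number of source registrations are polynomial in $A$ and too large to recommend the algorithm as stated. A logarithmic gap remains between Theorems 1 and 2(a).

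The utility comparison (2) assumes pooled independent anchors, whereas the CAPE experiments use stratified ones. The hard populations have weak signal in each registration. Neither they nor Proposition 1 show that CCPL fails on its reported benchmarks.

## 8 Conclusion

A common optimal ranking does not make a reusable scorer easy to train. When temperatures vary, single pairs still identify the ranking, but the pairwise logistic loss can reverse it. Efficient learning needs about $\delta^{-2}$ examples per registration, and comparing labelings attains this size without any dependence on the dimension.

## A Utility and the Pairwise Objective

### A.1 Two expressions for utility

Suppose $\ell\ge1$ anchors intrude. CAPE's violation budget is $k^\star=\min\{k_{\max},\ell-1\}$, where $k_{\max}\ge0$ depends only on $n$ and the risk and confidence levels. With ties broken at random, it retains a win that outranks the $h$-th highest intruded anchor, where $h=\max\{k^\star,1\}$.

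Given $\ell$, the $Q_e$-mass $V_e$ above that anchor is a uniform order statistic with density

$$\ell\binom{\ell-1}{h-1}u^{h-1}(1-u)^{\ell-h}\le\ell.$$

If $\ell=0$, every win is retained and we put $V_e=1$. Thus

$$U_e(q)=\mathbb E\,\mathrm{ROC}_{e,q}(V_e). \tag{4}$$

The law of $V_e$ does not depend on $q$, and its density on $(0,1)$ is at most $\mathbb E\ell=n\rho_e$. The gap $\mathrm{ROC}_{e,w^\star}-\mathrm{ROC}_{e,q}$ is nonnegative and vanishes at $1$. Integrating it proves (2).

Next let $\sigma(t)=1/(1+e^{-t})$ and $p(x)=\sigma(a_e\langle w^\star,x\rangle+b_e)$. The densities of $P_e$ and $Q_e$ with respect to $(P_e+Q_e)/2$ are $2p$ and $2(1-p)$. Draw $X,X'$ independently from this mixture and put $\Delta=p(X)-p(X')$. Symmetrization gives the standard identity (Clémençon et al., 2008)

$$\mathrm{AUC}_e(q)=\tfrac12+\mathbb E\big[\Delta\,\mathrm{sgn}(q(X)-q(X'))\big].$$

For $w^\star$ the last expectation is $\mathbb E|\Delta|$. Consequently,

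$$\mathrm{Reg}(w)\le2\,\mathbb E\big[|\Delta|\,\mathbf 1\{\Delta\langle w,X-X'\rangle\le0\}\big]. \tag{5}$$

### A.2 Proof of Proposition 1

Fix $H\ge2$ and $0<\eta\le1/10$. Let $v_0,\dots,v_H$ be the standard basis of $\mathbb R^{H+1}$, and take $w^\star\propto(0,1,\dots,H)$. Every function on these points is realized by a linear scorer.

For $1\le i\le H$, registration $i$ has

$$P_i(v_i)=Q_i(v_{i-1})=1-\eta,\qquad P_i(v_{i-1})=Q_i(v_i)=\eta.$$

In registration $0$, both laws are uniform on $\{v_0,v_H\}$. All registrations satisfy (1), with $a_0=0$. Give them probabilities proportional to $\alpha_0=8$, $\alpha_1=4$, and $\alpha_2=\dots=\alpha_H=1$.

Put $g_i=q(v_i)-q(v_{i-1})$, $g=\sum_i g_i$, and $\phi(t)=\log(1+e^{-t})$. Up to an additive constant and a positive factor, $\mathcal L$ equals

$$\sum_{i=1}^H \alpha_i\big[(1-\eta)^2\phi(g_i)+\eta^2\phi(-g_i)\big]+2\big[\phi(g)+\phi(-g)\big].$$

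This is coercive in $(g_i)$, so it has a minimizer. Every minimizer satisfies

$$\alpha_i\big[(1-\eta)^2\sigma(-g_i)-\eta^2\sigma(g_i)\big]=2\tanh(g/2)\qquad(1\le i\le H). \tag{6}$$

The bracket is strictly decreasing in $g_i$, so $g_2=\dots=g_H$. Suppose this common value is nonnegative. Then (6) at $i=2$ gives $2\tanh(g/2)\le1/2$. At $i=1$ and $g_1\le1$, the left side of (6) is at least $4(0.81\cdot0.26-0.01)>1/2$. Hence $g\ge g_1>1$, and $2\tanh(g/2)>0.9$, a contradiction.

Every minimizer therefore reverses registrations $2,\dots,H$ and has mean AUC at most $\eta+12/(H+11)$. The mean AUC of $w^\star$ is at least $1-\eta-4/(H+11)$. Take $\eta$ small and $H$ large. □

## B Analysis of Algorithm 1

### B.1 Progress and prediction

Fix $w$ in the unit ball, a registration with parameters $(a,b)$, and the points $x_1,\dots,x_r$. Expectations are conditional on these until stated otherwise. The labels are independent with means $p_i=\sigma(a\langle w^\star,x_i\rangle+b)$.

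Let $\Pi$ be the law of $y$ and $\bar\Pi$ the law of $y'$. Thus $\bar\Pi$ averages $\Pi$ within each cell. Define

$$I=\mathrm{KL}(\Pi\,\|\,\bar\Pi),\qquad L=\log(2Ar^3),\qquad \Delta_j=p_{2j-1}-p_{2j}.$$

Since $|z_i|\le Ar$, the number $M$ of nonempty cells is at most $(r+1)(Ar^2+1)\le2Ar^3$. Hence $\log M\le L$.

**Lemma B.1 (Progress).** *The first term $G_0$ of (3) satisfies*
$$\mathbb E\langle G_0,w^\star-w\rangle\ge(I-\tfrac12)/\sqrt r.$$

*Proof.* The labelings $y,y'$ have equally many positives, and $\bar\Pi(y)=\bar\Pi(y')$. Therefore

$$a\sum_i(y_i-y_i')\langle w^\star,x_i\rangle=\log\frac{\Pi(y)}{\Pi(y')}=\log\frac{\Pi(y)}{\bar\Pi(y)}+\log\frac{\bar\Pi(y')}{\Pi(y')}.$$

The expectation of the right side is $I+\mathrm{KL}(\bar\Pi\|\Pi)\ge I$. If $0<a\le A$, this gives $\mathbb E\langle G_0,w^\star\rangle\ge I/\sqrt r$. If $a=0$, then $\Pi=\bar\Pi$ and both sides of that inequality vanish.

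We also have $\sum_i(y_i-y_i')z_i=0$ and $|\langle w,x_i\rangle-z_i/(Ar)|\le1/(2Ar)$. These give $|\langle G_0,w\rangle|\le1/(2\sqrt r)$. □

**Lemma B.2 (Prediction).**
$$\frac2r\sum_j\mathbb E|\hat\Delta_j-\Delta_j|\le\frac{2\sqrt I+2\sqrt L}{\sqrt r}.$$

*Proof.* For a labeling $y$ in a cell $C$,

$$R(y)=\frac1{M|C|}\ge\frac{\bar\Pi(y)}M.$$

Thus $\mathrm{KL}(\Pi\|R)\le I+L$. By the chain rule, this divergence is the sum of the expected conditional divergences of the successive label pairs.

Under $\Pi$, the conditional mean of $s_j\in[-1,1]$ is $\Delta_j$. Under $R$ it is $\hat\Delta_j$. Pinsker's inequality bounds their squared difference by twice the conditional divergence. Hence

$$\sum_j\mathbb E(\hat\Delta_j-\Delta_j)^2\le2(I+L).$$

Cauchy–Schwarz bounds the average in the lemma by $2\sqrt{(I+L)/r}$. □

### B.2 The expected update

Let $\ell_j=|\Delta_j|\,\mathbf 1\{\Delta_j\langle w,u_j\rangle\le0\}$.

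**Lemma B.3 (One pair).**
$$\mathbb E\langle c_js_ju_j,w^\star-w\rangle\ge\ell_j-\mathbb E|\hat\Delta_j-\Delta_j|-\frac{17}{16\sqrt r}.$$

*Proof.* The weight $c_j$ depends on the labels only through earlier pairs, so we may replace $s_j$ by $\Delta_j$. Since $\sigma$ is increasing and $1/4$-Lipschitz,

$$\Delta_j\langle w^\star,u_j\rangle\ge4\Delta_j^2/A\ge0.$$

If $|\langle w,u_j\rangle|\le1/(Ar)$, the expectation is at least $4\sqrt r\,\Delta_j^2-1/\sqrt r$. The claim follows from $4\sqrt r\,\Delta_j^2+1/(16\sqrt r)\ge|\Delta_j|$.

Otherwise, assume by symmetry that $\langle w,u_j\rangle>0$. Dropping the nonnegative $w^\star$ term leaves $\mathbb E[-\Delta_j\mathbf 1\{\hat\Delta_j<0\}]$. Checking the possible signs gives

$$-\Delta_j\mathbf 1\{\hat\Delta_j<0\}\ge\max\{-\Delta_j,0\}-|\hat\Delta_j-\Delta_j|,$$

and the maximum equals $\ell_j$. □

Adding the three lemmas yields

$$\mathbb E\langle G,w^\star-w\rangle\ge\frac2r\sum_j\ell_j+\frac{I-2\sqrt I-2\sqrt L-25/16}{\sqrt r}.$$

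The unknown divergence can be eliminated because $I-2\sqrt I\ge-1$. Also $41/16\le2\sqrt L$, since $L\ge\log16$. Now average over the points and the registration, and apply (5). For every $w$ in the unit ball,

$$\mathbb E\langle G,w^\star-w\rangle\ge\tfrac12\mathrm{Reg}(w)-4\sqrt{L/r}. \tag{7}$$

### B.3 Proof of Theorem 1

**Regret.** We have $c_j\le Ar$ and $\|u_j\|\le2$, so $\|G\|\le A\sqrt r+2Ar\le3Ar$. Let $\lambda=1/(3Ar\sqrt D)$. Projection does not increase the distance to $w^\star$, so

$$\|w_{t+1}-w^\star\|^2\le\|w_t-w^\star\|^2-2\lambda\langle G_t,w^\star-w_t\rangle+1/D.$$

Summing from $w_1=0$ gives $\sum_t\langle G_t,w^\star-w_t\rangle\le3Ar\sqrt D$. Registration $t$ is independent of $w_t$, so (7) applies conditionally at every step. Taking expectations and dividing by $D/2$ proves the regret bound.

**Computation.** Put $\tau_i=(1,z_i)$. Let $F_i(v)$ count the labelings of the first $i$ points with $\sum_{j\le i}y_j\tau_j=v$. Then

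$$F_0=\mathbf 1_{\{0\}},\qquad F_i(v)=F_{i-1}(v)+F_{i-1}(v-\tau_i).$$

Tracing this recursion backward, with probabilities proportional to its two terms, samples $y'$. On reachable states define

$$B_r(v)=1/F_r(v),\qquad B_{i-1}(v)=B_i(v)+B_i(v+\tau_i).$$

The $R$-probability of a prefix $(y_1,\dots,y_i)$ is $B_i(\sum_{j\le i}y_j\tau_j)/M$. These probabilities determine every $\hat\Delta_j$. Each layer has $O(Ar^3)$ states, so one update costs $O(Ar^4+rd)$ operations. □

For a statistical-query implementation, query each coordinate of $G/(3Ar)$, averaged over the algorithm's coins. Project the resulting estimate of $\mathbb EG$ onto the ball of radius $3Ar$. Tolerance $\delta/(3Ar\sqrt d)$ gives Euclidean error at most $\delta$, which adds at most $4\delta$ to the regret bound.

## C Lower Bounds

### C.1 Matching moments

Let $\nu_+,\nu_-$ be laws on $[-1,1]$, and put $\nu_p=p\nu_-+(1-p)\nu_+$. Call $(\nu_+,\nu_-,\eta)$ an *$(m,g)$-design* if both conditions below hold.

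1. For $p=1-\eta$, the law $\nu_p$ has mean at most $-g$ and shares its first $m$ moments with a law $\nu_p'$ on $[-1,0]$.
2. For $p\in[1/3,2/3]$, it has mean at least $g$ and shares its first $m$ moments with a law $\nu_p'$ on $[0,1]$.

The construction uses Chebyshev moment matching, a standard device in estimation lower bounds (Wu & Yang, 2019).

**Lemma C.1.** *For every integer $m\ge1$ there are (a) an $(m,1/(24m^2))$-design with $\eta=0$, and (b) an $(m,g)$-design with $g>0$ and $0<\eta\le1/16$.*

*Proof.* Write $[t]$ for the point mass at $t$.

(a) Put $h=1/m^2$ and $t_j=(1-\cos(j\pi/m))/2$ for $0\le j\le m$. Let $\lambda_j$ be the value at $-h$ of the $j$-th Lagrange basis polynomial for these nodes. Then $\sum_j\lambda_jf(t_j)=f(-h)$ whenever $\deg f\le m$, and $\lambda_j$ has sign $(-1)^j$.

Apply this to $f(t)=T_m(1-2t)$, where $T_m$ is the Chebyshev polynomial. Since $1+2h\le\cosh(2/m)$,

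$$\Lambda:=\sum_j|\lambda_j|=T_m(1+2h)\le\cosh2<4.$$

Take

$$\nu_+=\Lambda^{-1}\sum_j|\lambda_j|[t_j],\qquad \nu_-=\tfrac{15}{16}[0]+\tfrac1{16}[-h].$$

Condition 1 is immediate. For condition 2, replace $[-h]$ in $\nu_p$ by $\sum_j\lambda_j[t_j]$. This preserves the moments of orders $0,\dots,m$. The resulting mass at $t_j$ is at least $|\lambda_j|(1/12-1/24)=|\lambda_j|/24$. We obtain a probability law with mean at least $\sum_j|\lambda_j|t_j/24\ge h/24$.

(b) Let $\mu$ be uniform on $\{0,1/m,\dots,1\}$, and let $\tilde\mu$ be its reflection about zero. By interpolation, $\tilde\mu$ has the same moments of orders $0,\dots,m$ as a signed measure on the support of $\mu$. Hence there is a rational $\zeta\in(0,1/2]$ such that $\mu+c\tilde\mu$ matches a nonnegative measure on $[0,1]$ for all $0\le c\le\zeta$. The reflected statement holds for $\tilde\mu+c\mu$. Take

$$\nu_+=\mu,\qquad\nu_-=(1-\zeta/2)[0]+(\zeta/2)\tilde\mu,\qquad\eta=\zeta^2/4.$$

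For $p=1-\eta$, the coefficient of $\tilde\mu$ in $\nu_p$ is at least $\zeta/4$, and that of $\mu$ is $\zeta^2/4$. For $p\in[1/3,2/3]$, the coefficient of $\mu$ is at least $1/3$, and that of $\tilde\mu$ is at most $\zeta/3$. Both conditions follow with $g=\zeta/16$. □

### C.2 The hard populations

Fix a design, an integer $K$, and a set $S\subseteq\{1,\dots,N\}$ of size $K$. Let $d=N+1$. Draw $v\in\{0,1\}^N$ with independent Bernoulli$(1/4)$ coordinates, and define

$$x(v)=\frac{(1,v)}{\lceil\sqrt d\,\rceil},\qquad p_S(v)=\frac{1+(1-2\eta)(-1/3)^{|\{i\in S:\,v_i=0\}|}}2.$$

Let $E_S$ be the event that $v_i=1$ for all $i\in S$. It has probability $4^{-K}$. On $E_S$ we have $p_S(v)=1-\eta$, and elsewhere $p_S(v)\in[1/3,2/3]$.

For $t\in[-1,1]$, the registration $(v,t)$ is

$$P(\pm x(v))=\frac{1\pm t/N}2,\qquad Q(\pm x(v))=\frac{1\mp t/N}2.$$

The population $\mathcal D_S$ draws $t$ from $\nu'_{p_S(v)}$. The population $\tilde{\mathcal D}_S$ draws it from $\nu_{p_S(v)}$. We need four facts about them.

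**Membership.** Take $w^\star=(K-\tfrac12,-\mathbf 1_S)/(2K)$, which has norm at most one. Then $\langle w^\star,x(v)\rangle$ is negative exactly on $E_S$, and its magnitude is at least $1/(4K\lceil\sqrt d\rceil)$. Under $\mathcal D_S$, the variable $t$ is zero or has the same sign. Equation (1) therefore holds with

$$b=0,\qquad a=\frac{2\operatorname{artanh}(t/N)}{\langle w^\star,x(v)\rangle}\ge0.$$

Since $a=O(K/\sqrt N)$, we have $\mathcal D_S\in\mathcal M(1)$ for large $N$.

**Simulation.** Let $(\xi,s)$ be a parity example for $S$ with noise rate $\eta$. Set $v_i=1$ exactly when $\xi_i=1$ and an independent fair coin shows heads. Draw $t$ from $\nu_-$ if $s=1$, and from $\nu_+$ otherwise.

Given $v$, the coordinates of $\xi$ are independent, with mean $1$ where $v_i=1$ and mean $-1/3$ elsewhere. Hence $\Pr[s=1\mid v]=p_S(v)$. This procedure generates $\tilde{\mathcal D}_S$ without knowing $S$.

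**Indistinguishability.** Suppose $\theta:=2r/N^2\le1/2$. Given $(v,t)$, the sample is described by $2r$ independent signs $\varepsilon_i$ of mean $t/N$, after reversing the signs of the draws from $Q$. Given only $v$, their density with respect to uniform signs is

$$\sum_{J\subseteq\{1,\dots,2r\}}\mathbb E\big[(t/N)^{|J|}\mid v\big]\prod_{i\in J}\varepsilon_i.$$

For the two populations, the coefficients agree when $|J|\le m$ and otherwise differ by at most $2N^{-|J|}$. By Cauchy–Schwarz and Parseval, the total variation distance between samples from one registration is at most

$$\Big(\sum_{j>m}\binom{2r}{j}N^{-2j}\Big)^{1/2}\le\theta^{m/2}. \tag{8}$$

**A good scorer reveals the parity.** Let $V$ be uniform on $[0,1]$ for AUC regret, and distributed as in (4) for certified regret. Put $\omega=\mathbb E\min\{V,1-V\}>0$ and

$$f_q(v)=\mathbf 1\{q(x(v))<q(-x(v))\}.$$

Suppose $f_q(v)\ne\mathbf 1_{E_S}(v)$. Then $q$ ties or reverses the two points, so its ROC curve lies on or below the diagonal. The optimal curve's excess over the diagonal is concave, vanishes at both endpoints, and reaches $|t|/N$. It is therefore at least $(|t|/N)\min\{u,1-u\}$ at $u$. Since $\mathbb E[|t|\mid v]\ge g$, the regret on $\mathcal D_S$ is at least

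$$(\omega g/N)\Pr[f_q\ne\mathbf 1_{E_S}].$$

Set

$$\delta=\frac{\omega g\,4^{-K}}{100N}. \tag{9}$$

By Markov's inequality, a successful learner has $\Pr[f_q\ne\mathbf 1_{E_S}]\le4^{-K}/10$ with probability at least $0.9$. Since $\chi_S(\xi)=1$ on $E_S$, this implies

$$\mathbb E[\chi_S(\xi)f_q(v)]\ge0.9\cdot4^{-K}. \tag{10}$$

### C.3 Proof of Theorem 2

**(a)** We use the Fourier argument of Blum et al. (1994). Assume without loss of generality that $C$ is a positive integer. Take $K=9C+1$, $m=\lceil8C\log_2N\rceil$, and the design of Lemma C.1(a).

By (9), $N\le1/\delta\le C'N\log^2N$ for a constant $C'$. Choosing $c=1/(4C'^2)$ makes the assumed registration size at most $N^2/4$. For large $N$ we have $d/\delta\le N^3$. The learner thus makes at most $N^{3C}$ queries, each with tolerance at least $\tau=N^{-3C}$. By (8), a query's means under $\mathcal D_S$ and $\tilde{\mathcal D}_S$ differ by at most $2N^{-4C}\le\tau/2$.

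Average a query over the simulation, given $(\xi,s)$. The result has the form $\psi_0(\xi)+s\psi_1(\xi)$ with $|\psi_1|\le1$. Its mean under $\tilde{\mathcal D}_S$ is $\mathbb E\psi_0+\mathbb E[\psi_1\chi_S]$. By Parseval, the second term exceeds $\tau/2$ in magnitude for at most $4/\tau^2$ sets $S$. For every other $S$, the value $\mathbb E\psi_0$ is a legal answer under $\mathcal D_S$. Let the oracle return this value whenever it is legal.

Fix the learner's coins and consider the run in which every answer is $\mathbb E\psi_0$. This is the actual run for all but $4N^{9C}$ sets $S$. Its output satisfies (10) for at most $2\cdot16^K$ sets, by Parseval applied to $\mathbb E[f_q(v)\mid\xi]$.

For a uniformly random $S$, the probability of (10) is therefore at most

$$\frac{4N^{9C}+2\cdot16^K}{\binom NK}=o(1).$$

A successful learner achieves (10) with probability at least $0.9$ for every $S$, a contradiction.

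**(b)** Suppose a successful learner runs in time $(d/\delta)^C$ with $r\le\delta^{-2+c}$. Fix an integer $m>6C/c$ and take the design of Lemma C.1(b). Its noise rate $\eta$ does not depend on $K$. Choose $K$ from the hypothesis for this $\eta$ and exponent $3C+1$, and define $\delta$ by (9). Then $\delta=\Theta(1/N)$ and $r=O(N^{2-c})$.

Run the learner on simulated registrations, limiting its execution and each evaluation of its output to $N^{3C}$ steps. Use a default value whenever the limit is exceeded.

If the examples come from a noisy parity, (8) shows that the learner's entire input is within total variation distance

$$O(N^{3C-cm/2})=o(1)$$

of an input from $\mathcal D_S$. Thus (10) holds with probability at least $0.9-o(1)$. In that event a fresh example satisfies

$$\mathbb E[s f_q(v)]\ge(1-2\eta)\cdot0.9\cdot4^{-K}\ge4^{-K}/2.$$

If $s$ is an independent fair sign, this expectation is zero for every $q$. Estimating it from $O(16^K)$ fresh examples distinguishes the two cases with error below $1/3$. The total time is $O(N^{3C+1})$, contradicting the hypothesis. □
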